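# A critical dimension for the concentration of leave-one-out cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask how far the concentration bounds of Avelin and Viitasaari for leave-one-out cross-validation can be improved. We consider permutation-symmetric estimators whose fitted loss is 1-Lipschitz jointly in the training data and the test point. For this class their sub-Gaussian constant does not decay with the sample size $n$. We measure the error against the mean risk of the deleted fits, or against the risk of the full fit corrected by the conditional delete-one bias. For standard Gaussian data in fixed dimension $d$, the best constant has order $n^{-1/2}$ if $d\le2$. If $d\ge3$, it has order $n^{-(d+3)/(4d)}$, up to a factor $(\log n)^{3/(4d)}$. Thus sub-Gaussian concentration at scale $n^{-1/2}$ fails by a power of $n$ exactly when $d\ge4$. Without symmetry, and for any log-Sobolev law, the constant is $O(n^{-1/4})$. Our examples show that no larger exponent is valid in all dimensions.

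**Keywords:** Leave-one-out cross-validation, lower bounds, permutation symmetry, logarithmic Sobolev inequality, estimator stability.

## 1 Introduction

Leave-one-out (LOO) cross-validation assesses an estimator by fitting it $n$ times, each time with one observation withheld, and averaging the losses at the withheld points. These losses are dependent, so their average need not behave like a sample mean. Concentration bounds therefore rest on some form of stability.

For uniform stability, introduced by Bousquet and Elisseeff (2002), the optimal generalization tails are now known. Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) obtained nearly sharp upper bounds. Nguyen-Cung and Nguyen (2026) removed the last logarithm, and Dewasurendra (2026) built a matching example from rare features.

Avelin and Viitasaari (2022) measure stability by a Euclidean gradient instead. Suppose that the data have log-Sobolev constant $\sigma^2$, the fitted loss is $\delta_1$-Lipschitz in the training data, and its expectation is $c$-Lipschitz in the test point. Their Theorem 1 shows that, up to the delete-one bias, the LOO error is sub-Gaussian with constant $\sigma(2\delta_1+c/\sqrt n)$. This has the right order when $\delta_1=O(n^{-1/2})$, as for the sample mean. It gives no decay when $\delta_1$ has order one, as for the median or for Lipschitz interpolation. Uniform stability gives none there either. Their conclusions name permutation symmetry as a possible source of sharper bounds.

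We determine how much symmetry can give for jointly Lipschitz losses and Gaussian data. After the conditional delete-one bias is subtracted, the standard deviation of the error is $O(n^{-1/2})$ in every dimension. The tails, however, depend on the dimension. In dimensions one and two the error is always sub-Gaussian at scale $n^{-1/2}$, and in dimension three at most a factor $(\log n)^{1/4}$ is lost. For $d\ge4$ we construct symmetric estimators with bounded loss and constant risk whose sub-Gaussian constant is at least of order $n^{-(d+3)/(4d)}$. We prove that these examples are the worst possible, up to a small power of $\log n$.

Several ideas in the proofs come from other subjects. The random set in the lower bound adapts the sampling scheme behind the counterexample of Raz (2011) to strong parallel repetition and the spherical cubes of Kindler, O'Donnell, Rao and Wigderson (2008). Braverman and Minzer (2020) showed that permutation symmetry severely restricts such tilings. Chains of sample points with squared edge lengths belong to Euclidean first-passage percolation (Howard and Newman, 1997). Whether a deleted point can be hidden by shifting others is also the question studied by Peres and Sly (2014) for perturbed lattices. The main new ingredient in our upper bound is Lemma 3, which shares the displacement of one observation among all the observations that could be mistaken for it.

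**Organization of the paper.** Section 2 fixes the notation and the class of estimators. Section 3 states the results, and Section 4 gives two applications. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2 Setup and preliminaries

Let $D=(Z_1,\dots,Z_n)$, $n\ge2$, consist of independent observations with law $\mu$ on a Euclidean space. Write $D_{(-i)}$ for $D$ without $Z_i$, and $\mathbb E_i=\mathbb E[\,\cdot\mid D_{(-i)}]$. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$. From now on, constants $c,C>0$ depend only on $d$ and may change between lines.

**Definition 1.** Given an estimator $T$, a real-valued loss $L$ and a dataset $D'$ of length $r$, the *fitted loss* at $z=(x,y)$ and the *risk* are
$$F_r(D',z)=L(T_{D'}(x),y),\qquad \mathcal R_r(D')=\int F_r(D',z)\,d\mu(z).$$
We put
$$\hat L_{LOO}=\frac1n\sum_iF_{n-1}(D_{(-i)},Z_i),\qquad L_{LOO}=\mathcal R_n(D),\qquad \bar L=\frac1n\sum_i\mathcal R_{n-1}(D_{(-i)}).$$

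As in density estimation, the response $y$ may be absent.

### 2.1 Logarithmic Sobolev inequalities and entropy

We say that $\mu$ has log-Sobolev constant at most $\sigma^2$ if $\mathrm{Ent}_\mu(f^2)\le2\sigma^2\int|\nabla f|^2d\mu$ for smooth $f$. By the Herbst argument (Ledoux, 2001), every 1-Lipschitz $f$ then satisfies $\log\mathbb E e^{\lambda(f-\mathbb Ef)}\le\sigma^2\lambda^2/2$. We also use the entropy inequality for probability measures $\nu$ and $m$:
$$\mathbb E_\nu Y\le \mathrm{KL}(\nu\,|\,m)+\log\mathbb E_m e^{Y}.\tag{1}$$

### 2.2 Stability and the delete-one bias

**Definition 2.** The pair $(T,L)$ is *$\Lambda$-Lipschitz* if $(D',z)\mapsto F_r(D',z)$ is $\Lambda$-Lipschitz in the Euclidean norm for $r=n-1,n$. It is *symmetric* if these functions do not depend on the order of the points in $D'$.

In the notation of Avelin and Viitasaari, we may then take $\delta_1=c_{n-1}=\Lambda$ and $\delta_2=0$. They require $\delta_1\to0$, but at fixed $n$ this is only a matter of scaling the loss.

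**Definition 3.** The *conditional delete-one bias* is
$$\Delta=\frac1n\sum_i\big(\mathbb E_i\mathcal R_n(D)-\mathcal R_{n-1}(D_{(-i)})\big).$$
Throughout, $H$ denotes either of the two errors
$$\bar L-\hat L_{LOO},\qquad L_{LOO}-\hat L_{LOO}-\Delta .$$

The bias parameter $\delta_3$ of Avelin and Viitasaari bounds only $|\mathbb E\Delta|$. That alone permits no improvement of their theorem.

**Example 1.** Let $\mu=\gamma_1$, $F_{n-1}=0$ and $F_n(D,z)=n^{-1/2}\sum_jZ_j$. This pair is symmetric and 1-Lipschitz, with $\delta_3=0$, but $L_{LOO}-\hat L_{LOO}$ is standard normal. The full fit is unrelated to the deleted fits, and $\Delta$ records this discrepancy.

Both errors have the form
$$H=\frac1n\sum_i(g_i-\mathbb E_ig_i),\tag{2}$$
with $g_i=-F_{n-1}(D_{(-i)},Z_i)$ or $g_i=\mathcal R_n(D)-F_{n-1}(D_{(-i)},Z_i)$. For a $\Lambda$-Lipschitz pair, each $g_i$ is $2\Lambda$-Lipschitz and $H$ is $4\Lambda$-Lipschitz.

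**Remark 1.** The variance is controlled by a standard calculation, in the spirit of Kale, Kumar and Vassilvitskii (2011). With $\tilde g_i=g_i-\mathbb E_ig_i$ we have $\mathbb E[\tilde g_i\tilde g_j]=\mathbb E[(\tilde g_i-\mathbb E_j\tilde g_i)(\tilde g_j-\mathbb E_i\tilde g_j)]$. The Cauchy–Schwarz and Poincaré inequalities then give $\|H\|_2\le4\sigma\Lambda/\sqrt n$ in every dimension.

## 3 Main results

We begin with a simple bound that uses neither symmetry nor the dimension. We then state the lower bound and the upper bound that matches it.

### 3.1 The dimension-free case

**Theorem 1.** *If $\mu$ has log-Sobolev constant at most $\sigma^2$ and $(T,L)$ is $\Lambda$-Lipschitz, then for all $t>0$,*
$$\mathbb P(|H|>t)\le2\exp\Big(-\frac{\sqrt n\,t^2}{16\sigma^2\Lambda^2}\Big).$$

### 3.2 The lower bound

**Theorem 2.** *Let $d\ge2$ and $\mu=\gamma_d$. There are $c,C>0$ such that the following holds for all sufficiently large $n$ and all $t$ with*
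$$n^{-1/d}\sqrt{\log n}\le t\le c\,n^{-1/(2d)}.$$
*There is a symmetric 1-Lipschitz pair, depending on $n$ and $t$, with fitted losses in $[0,2]$ and $\mathcal R_{n-1}\equiv\mathcal R_n\equiv1$, such that*
$$\mathbb P\big(L_{LOO}-\hat L_{LOO}\ge t\big)\ge\exp\big(-C\,n^{(d+3)/(2d)}\,t^2\big).$$

Here $\Delta=0$, so both versions of $H$ equal $L_{LOO}-\hat L_{LOO}$. The exponent $(d+3)/(2d)$ is smaller than one precisely when $d\ge4$.

### 3.3 Symmetric estimators in fixed dimension

Define
$$w_n=n^{-1/d},\qquad h_n=\Big(\frac{\log(en)}n\Big)^{1/d},\qquad \Theta(n,p,h)=\sqrt{\frac pn}+\min\Big\{\frac{\sqrt p\,h^{3/4}}{n^{1/4}},\ \sqrt h\Big\}.$$

**Theorem 3.** *Let $\mu$ be the image of $\gamma_d$ under a $\sigma$-Lipschitz map. If $(T,L)$ is symmetric and $\Lambda$-Lipschitz, then for all $p\ge2$,*
$$\|H\|_p\le C\sigma\Lambda\,\Theta(n,p,h_n).$$

The assumption on $\mu$ covers uniform laws on boxes and, by Caffarelli (2000), strongly log-concave laws on $\mathbb R^d$.

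**Corollary 1.** *Let $M_{n,d}(p)$ be the supremum of $\|H\|_p$ over symmetric 1-Lipschitz pairs with $\mu=\gamma_d$. Then*
$$c\,\Theta(n,p,w_n)\le M_{n,d}(p)\le C\,\Theta(n,p,h_n)$$
*for all $p\ge2$ if $d\le3$, and for $p\ge\max\{2,\,n^{(d-1)/(2d)}\log n\}$ if $d\ge4$. The optimal sub-Gaussian constant $s_{n,d}=\sup_{p\ge2}M_{n,d}(p)/\sqrt p$ satisfies*
$$cn^{-1/2}\le s_{n,d}\le Cn^{-1/2}\qquad(d\le2),$$
$$c\,n^{-\frac{d+3}{4d}}\le s_{n,d}\le C\,n^{-\frac{d+3}{4d}}(\log n)^{\frac3{4d}}\qquad(d\ge3).$$

**Remark 2.** The exponent $(d+3)/(4d)$ tends to $1/4$. Hence $\sqrt n$ in Theorem 1 cannot be replaced by a larger power of $n$ valid in all dimensions, even for symmetric estimators and with dimension-dependent constants.

**Remark 3.** For $d\ge4$, the worst-case tail in the class of Corollary 1 drops abruptly. At $t=c\sqrt{w_n}$ it is at least $\exp(-Cn^{(d+1)/(2d)})$. For $t\ge C\sqrt{h_n}$, Theorem 3 and Markov's inequality give $\mathbb P(|H|>t)\le e^{-cnt^2}\le \exp(-cn^{1-1/d})$. So increasing $t$ by a factor of order $(\log n)^{1/(2d)}$ changes the power of $n$ in the exponent. Deviations of fixed size have probability at most $e^{-cnt^2}$ for large $n$, in every fixed dimension.

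## 4 Examples

In both examples the gradient in the training data does not decay, so the bound of Avelin and Viitasaari does not tend to zero.

### 4.1 Order statistics

Let $\mu=\gamma_1$, let $T_D$ be the median or any order statistic, and use the loss $|T_D-z|$. Sorting is a Euclidean contraction, so the pair is symmetric and $\sqrt2$-Lipschitz. Theorem 3 gives $\mathbb P(|\bar L-\hat L_{LOO}|>t)\le2e^{-cnt^2}$ for every $t>0$. The same holds for any 1-Lipschitz function of the sorted sample.

### 4.2 Lipschitz regression

Let $Y=m(X)+\varepsilon$, where $m$ is Lipschitz and $X\sim\gamma_k$ and $\varepsilon\sim\gamma_1$ are independent. Fix $\lambda>0$ and use the absolute loss with
$$T_D(x)=\tfrac12\min_j\big(Y_j+\lambda|x-X_j|\big)+\tfrac12\max_j\big(Y_j-\lambda|x-X_j|\big).$$
This pair is symmetric and $\sqrt{2+2\lambda^2}$-Lipschitz, and Theorem 3 applies with $d=k+1$. For a scalar covariate, $\bar L-\hat L_{LOO}$ is therefore sub-Gaussian at scale $n^{-1/2}$.

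## 5 Proofs

We first prove three lemmas for Theorem 3. They concern the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure, and they assume that $n$ is large in terms of $d$.

Let $h$ be the smallest number of the form $2^{-j}$ with $nh^d\ge200\log n$. Thus $h$ is comparable to $h_n$. A *scale* is a power of two in $[h,1]$. There are at most $C\log n$ scales, and sums over $r$ in the proof of Theorem 3 run over scales. Put
$$v=\max\Big\{\frac1n,\frac{h^{3/2}}{\sqrt n}\Big\},\qquad \Sigma_R=\frac1{\sqrt n}\sum_{r\ge R}r^{1-d/2}.$$
Let $D$ have a law $\nu$ on $\mathbb T^n$ with a symmetric positive density $\rho$ such that $\log\rho$ is $\Gamma$-Lipschitz. Put $K=1+\int\rho\log\rho$ and $D''=(Z_3,\dots,Z_n)$.

The first lemma uses a change of variables familiar from Gaussian analysis. See Üstünel and Zakai (2000) and Chen, Chewi, Lu and Zhang (2026, Appendix B).

**Lemma 1.** *If $g:\mathbb T^n\to\mathbb R$ is 1-Lipschitz and $\xi\in\mathbb R^d$, then*
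$$\big|\mathbb E_\nu[g(Z_1+\xi,Z_2,\dots,Z_n)-g(D)]\big|\le|\xi|\min\{1,2K/\sqrt n\}.$$

*Proof.* The bound $|\xi|$ is immediate. For the other bound, assume that $g$ is smooth and $\xi\ne0$. The difference equals $\xi\cdot\nabla_1\bar g$, where $\bar g(D)=\int_0^1g(Z_1+s\xi,Z_2,\dots,Z_n)\,ds$ is 1-Lipschitz.

Let $\bar g_i$ be $\bar g$ with arguments $1$ and $i$ exchanged, and put $V=(\bar g_1\xi,\dots,\bar g_n\xi)/(2|\xi|\sqrt n)$. Then $\|\nabla V\|_{HS}\le1/2$, so $\mathrm{id}+V$ is a diffeomorphism of $\mathbb T^n$ and $\int\det(I+\nabla V)=1$. The power series of the logarithm gives
$$\log\det(I+\nabla V)\ge\operatorname{div}V-\sum_{k\ge2}\frac{2^{-k}}k\ge\operatorname{div}V-1.$$
By (1), $\mathbb E_\nu\operatorname{div}V\le K$. By exchangeability, $\mathbb E_\nu\operatorname{div}V=\sqrt n\,\mathbb E_\nu[\xi\cdot\nabla_1\bar g]/(2|\xi|)$. The same argument applies to $-g$. ∎

**Lemma 2.** *Let $J$ be a set of $N\ge n/3$ indices, and let $B$ be an axis-parallel box whose side lengths are scales. For $U\subset\mathbb T$ put $N_U=\#\{j\in J:Z_j\in U\}$. Then*
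$$\mathbb E_\nu\int_{\mathbb T}\Big[\mathbf 1\{N_{x+B}<N|B|/2\}+\Big(\frac{N_{x+B}}{N|B|}-2\Big)_+\Big]dx\le\frac{CK}n.$$

*Proof.* Fix a lattice tiling of $\mathbb T$ by translates $P$ of $B$, and put
$$Y=\sum_P|B|\,\mathbf 1\{N_P<N|B|/2\},\qquad Y'=\sum_P(N_P/N-2|B|)_+ .$$
The integral is the average of $Y+Y'$ over translations of the tiling.

Under Lebesgue measure, a union $U$ of $k$ tiles satisfies the Chernoff bounds
$$\mathbb P(N_U\le N|U|/2)\le e^{-N|U|/8},\qquad \mathbb P(N_U\ge2N|U|+Ny)\le e^{-N|U|/4-Ny}.$$
Since $N|B|\ge64\log n$, there are at most $n^k\le e^{N|U|/64}$ such unions. A union bound shows that $\mathbb P(Y\ge y)$ and $\mathbb P(Y'\ge y)$ are at most $e^{-Ny/16}$ for $y>0$. Now apply (1) to $NY/32$ and $NY'/32$. ∎

The next lemma is where dimension three appears.

**Lemma 3.** *Suppose $K\le n$. Let $G:\mathbb T^{n-1}\to\mathbb R$ be symmetric and 1-Lipschitz, and allow it to depend continuously on $(Z_1,Z_2)$. Let $R$ be a scale. Let $\zeta,\upsilon,U$ be uniform on $[0,h)^d$, $[0,R)^d$ and $\mathbb T$, independent of each other and of $D$. Then*
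$$\big|\mathbb E_\nu G(Z_1+\zeta+\upsilon,D'')-\mathbb E_\nu G(U,D'')\big|\le C\Big[\Sigma_R+\sqrt{K/n}+\min\{v\Gamma,\sqrt h\}\Big].$$

*Proof.* **Step 1: Reduction to a moving slab.** Put $x=Z_1+\zeta$. We enlarge the range of $\upsilon$ from $[0,R)^d$ to $[0,1)^d$ by doubling one side at a time. At the end, $x+\upsilon$ is uniform and independent of $D$.

In one such step a side of length $\ell\in[R,1/2]$ is doubled, say in the first coordinate direction $e$. The cross-section $Q$ has sides $\ell$ or $2\ell$. The step amounts to translating the inserted point by $\ell e$ with probability $1/2$.

Cut $[0,\ell)$ into intervals of length $h$ and fix one of them, $[a,a+h)$. For $a\le\theta\le a+\ell$ let
$$P_\theta=x+[\theta,\theta+h)\times Q.$$
Given $(D,\zeta)$, let $X_a$ be uniform on $P_a$, and put $X_\theta=X_a+(\theta-a)e$. Each scale $\ell$ occurs in at most $d$ steps, so it suffices to prove
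$$\big|\mathbb EG(X_{a+\ell},D'')-\mathbb EG(X_a,D'')\big|\le C\Big[\frac{\ell^{1-d/2}}{\sqrt n}+\sqrt\ell\Big(\sqrt{K/n}+\min\{v\Gamma,\sqrt h\}\Big)\Big].\tag{3}$$

**Step 2: Sharing the displacement.** Let $J$ consist of the last $N=\lfloor n/2\rfloor$ indices and $I$ of the others. Condition on $\zeta$ and $(Z_i)_{i\in I}$. Identify $\mathbb T$ with the cube $x+[0,1)^d$, which contains every $P_\theta$. Let $q$ be the conditional density of $(Z_j)_{j\in J}$, which is symmetric.

List these $N$ points and $X_\theta$ in a uniformly random order that does not depend on $\theta$, and call the list $Y_\theta$. Given $Y_\theta=y$, the probability that $X_\theta$ is the $k$th entry is
$$\pi_k(\theta,y)=\frac{q(y_{(-k)})\mathbf 1\{y_k\in P_\theta\}}{\sum_lq(y_{(-l)})\mathbf 1\{y_l\in P_\theta\}},$$
where $0/0=0$. Hence, for smooth $\phi$,
$$\frac d{d\theta}\mathbb E\phi(Y_\theta)=\mathbb E\sum_k\pi_k(\theta,Y_\theta)\,e\cdot\nabla_k\phi(Y_\theta).$$

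We use the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). It states that a weakly continuous family of probability measures on a Euclidean space, which solves the continuity equation for a bounded Borel vector field, is the family of time marginals of a random absolutely continuous integral curve of that field. We obtain a random curve $y(\theta)$, distributed as $Y_\theta$ at each time, with $\dot y_k=\pi_ke$ almost everywhere.

Let $s_k=\int\pi_k\,d\theta$ be the distance travelled by particle $k$, and put $\mathcal E_k=\int\pi_k^2\,d\theta$. The coordinate $e\cdot(y_k-x)-\theta$ decreases at speed $1-\pi_k$, and it lies in $[0,h)$ whenever $\pi_k>0$. So particle $k$ moves only within a time interval of length at most $h+s_k$. By Cauchy–Schwarz, $s_k^2\le(h+s_k)\mathcal E_k$, and therefore
$$\min\{s_k^2,hs_k\}\le2h\mathcal E_k.\tag{4}$$

**Step 3: Replacing long moves by chains.** Tile the cube with cells of side $h$. Call a cell *poor* if it contains fewer than four of the points $Z_i$, $i\in I$. Motion inside a given cell occurs within a time interval of length $2h$, and $\sum_k\pi_k\le1$. Thus at most two particles cross the cell from face to face.

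For each particle and each non-poor cell that it crosses, we can therefore choose a point $Z_i$ in that cell with $i\in I\setminus\{1,2\}$, never choosing a point twice. Match $y_k(a)$ to its first chosen point, each chosen point to the next, and the last to $y_k(a+\ell)$. If no point is chosen, match $y_k(a)$ directly to $y_k(a+\ell)$. Leave the unchosen points fixed. This matches the arguments of $G$ at time $a$ bijectively with those at time $a+\ell$.

If $s_k<h$, particle $k$ contributes one link, of length $s_k$. Otherwise it contributes at most $2s_k/h$ links. Each has length at most $Ch$ plus the length of the poor cells that it skips. By symmetry of $G$ and (4), the two values of $G$ differ by at most
$$C\Big(h\sum_k\mathcal E_k\Big)^{1/2}+\int\sum_k\pi_k\mathbf 1\{y_k\text{ is in a poor cell}\}\,d\theta.$$

Let $\pi^*_\theta$ be the weight $\pi_k(\theta,Y_\theta)$ of the entry that really is $X_\theta$. Then $\mathbb E\sum_k\pi_k^2=\mathbb E\pi^*_\theta$. Taking expectations and removing the conditioning, we bound the left side of (3) by
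$$C\Big(\int_a^{a+\ell}h\,\mathbb E\pi^*_\theta\,d\theta\Big)^{1/2}+\int_a^{a+\ell}\mathbb P(X_\theta\text{ is in a poor cell})\,d\theta.\tag{5}$$
If $D^j$ denotes $D$ with $Z_j$ replaced by $X_\theta$, then
$$\pi_\theta^*=\Big(1+\sum_{j\in J:\,Z_j\in P_\theta}\frac{\rho(D^j)}{\rho(D)}\Big)^{-1}.\tag{6}$$

**Step 4: Making $x$ independent of the data.** Fix $\theta$. Given $(D,\zeta)$, the mean of $\pi^*_\theta$ and the probability that $X_\theta$ is in a poor cell both have the form $\Psi(D,x)$. Here $0\le\Psi\le1$, and $\Psi$ is symmetric in $(Z_i)_{i\in I}$ for fixed $x$. Exchangeability and Lemma 2 give
$$\mathbb E\Psi(D,Z_1+\zeta)=\mathbb E\int\Psi(D,x)\frac{\#\{i\in I:Z_i\in x-[0,h)^d\}}{|I|h^d}\,dx\le2\,\mathbb E\int\Psi(D,x)\,dx+\frac{CK}n.$$
At the cost of a factor $2$ and a term $CK/n$, we may thus take $x$ uniform and independent of $D$. The cell containing $X_\theta$ is then uniformly placed and independent of $D$. By Lemma 2, it is poor with probability at most $CK/n$.

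**Step 5: Bounding $\pi^*_\theta$.** For a scale $r\le\ell$, cut $Q$ into cubes of side $r$, and let $B_r$ be the resulting piece of $P_\theta$ that contains $X_\theta$. This box is uniformly placed and independent of $D$. Given $D$ and $B_r$, the point $X_\theta$ is uniform on $B_r$.

Put $M_r=N|B_r|=Nhr^{d-1}$. Call $r$ *bad* if fewer than $M_r/4$ indices $j\in J$ satisfy both $Z_j\in B_r$ and $\rho(D^j)\ge\rho(D)/4$.

If $\rho(D^j)<\rho(D)/4$, then $\rho(D)\le4\big(\sqrt{\rho(D)}-\sqrt{\rho(D^j)}\big)^2$. Apply the Poincaré inequality on $B_r$ in the $j$th variable, and then average over the position of $B_r$. This gives
$$\mathbb E\,\#\{j\in J:Z_j\in B_r,\ \rho(D^j)<\rho(D)/4\}\le Cr^2|B_r|\sum_j\int|\nabla_j\sqrt\rho|^2\le Cr^2|B_r|\Gamma^2.$$
If $r$ is bad, then either this count is at least $M_r/4$, or $B_r$ contains fewer than $M_r/2$ points indexed by $J$. Markov's inequality and Lemma 2 yield
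$$\mathbb P(r\text{ is bad})\le C(K+r^2\Gamma^2)/n.$$

If $r$ is not bad, (6) gives $\pi_\theta^*\le16/M_r$. Considering the largest scale $r\le\ell$ that is not bad, if there is one, we get
$$\mathbb E\pi_\theta^*\le\frac{16}{M_\ell}+\mathbb P(h\text{ is bad})+\sum_{h<r\le\ell}\frac{16}{M_{r/2}}\mathbb P(r\text{ is bad}).$$
Since $M_r\ge64\log n$, we have $\sum_r1/M_r\le C$. Hence
$$h\,\mathbb E\pi_\theta^*\le C\Big[\frac{\ell^{1-d}}n+\frac Kn+\frac{\Gamma^2}n\Big(h^3+\frac1n\sum_rr^{3-d}\Big)\Big].$$
The last sum is bounded if $d\le2$. If $d\ge3$, it is at most $Ch^{3-d}\log n\le Cnh^3$. In both cases the term containing $\Gamma$ is at most $Cv^2\Gamma^2$. Since also $\pi^*_\theta\le1$,
$$h\,\mathbb E\pi_\theta^*\le C\big[\ell^{1-d}/n+K/n+\min\{v^2\Gamma^2,h\}\big].$$
Substituting into (5) and using $K\le n$ proves (3). ∎

### 5.1 Proof of Theorem 3

For a function $F(D',z)$ that is symmetric in the $n-1$ points of $D'$, write
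$$S_F=\frac1n\sum_i\Big[F(D_{(-i)},Z_i)-\int F(D_{(-i)},z)\,d\mu(z)\Big].$$
By (2), $H=S_F$ for some $2\Lambda$-Lipschitz $F$ of this kind. After composing with the map that carries $\gamma_d$ to $\mu$ and rescaling, it suffices to show
$$\|S_F\|_p\le C\,\Theta(n,p,h_n)\tag{7}$$
for 1-Lipschitz $F$ and $\mu=\gamma_d$. We first prove (7) for the uniform law on $\mathbb T$ and all $n\ge1$. There $|S_F|\le\sqrt d$, so we may assume that $n$ is large.

**Step 1: The mean under $\nu$.** Let $\nu$ be as above, with $K\le n$. Fix a scale $R$, and let $\xi,\xi'$ be independent copies of $\zeta+\upsilon$. Put $\Phi(x,y)=F((x,D''),y)$. By exchangeability,
$$\mathbb E_\nu S_F=\mathbb E_\nu\Phi(Z_2,Z_1)-\mathbb E_\nu\Phi(Z_1,U).$$
We compare expectations along the sequence
$$\begin{aligned}\Phi(Z_2,Z_1)&\to\Phi(Z_2+\xi,Z_1+\xi')\to\Phi(U,Z_1+\xi')\to\Phi(Z_1+\xi,Z_1+\xi')\\&\to\Phi(Z_1,Z_1+\xi'-\xi)\to\Phi(Z_1,U).\end{aligned}$$
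The first and fourth arrows shift observations by vectors of length at most $CR$. By Lemma 1, each costs at most $CR\min\{1,K/\sqrt n\}$. The second and third are bounded by Lemma 3, applied for fixed $\xi'$ to $G=F(\cdot,Z_1+\xi')$. For the second arrow we exchange the roles of $Z_1$ and $Z_2$ in that lemma.

For the last arrow, let $\kappa$ be the density of $\xi'-\xi$ on $\mathbb T$. Let $m$ be the empirical measure of $D_{(-2)}$ convolved with $\kappa$. By symmetry,
$$\mathbb E_\nu\Phi(Z_1,Z_1+\xi'-\xi)=\mathbb E_\nu\int F(D_{(-2)},z)\,dm(z).$$
So the cost is at most $\mathbb E_\nu W$, where $W$ is the 1-Wasserstein distance from $m$ to the uniform law.

As in Bobkov and Ledoux (2021), Parseval's identity gives $W^2\le\sum_{k\ne0}|\hat m(k)|^2/|2\pi k|^2$. Under Lebesgue measure, $\mathbb E|\hat m(k)|^2=|\hat\kappa(k)|^2/(n-1)$ for $k\neq0$. Also $|\hat\kappa|\le1$ and $\sum_k|\hat\kappa(k)|^2\le\|\kappa\|_\infty\le R^{-d}$. Splitting the sum at $|k|=1/R$ gives $\int W\le C\Sigma_R$.

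Changing one observation changes $W$ by at most $C/n$. The exponential-moment form of McDiarmid's inequality and (1) therefore give $\mathbb E_\nu W\le C(\Sigma_R+\sqrt{K/n})$. Altogether,
$$\mathbb E_\nu S_F\le C\Big[R\min\{1,K/\sqrt n\}+\Sigma_R+\sqrt{K/n}+\min\{v\Gamma,\sqrt h\}\Big].\tag{8}$$

**Step 2: The choice of $R$.** Let $R$ be the smallest scale that is at least $K^{-2/\max\{d,4\}}$, and put $u=h\min\{1,\sqrt K n^{-1/4}\}$. We check that the first two terms in (8) are at most $C(\sqrt{K/n}+u)$.

- If $R=h$, the first term is at most $u$.
- If $d\le4$, then $\Sigma_R\le2/(R\sqrt n)\le2\sqrt{K/n}$. If moreover $R>h$, then $R\le2K^{-1/2}$, so the first term is at most $2\sqrt{K/n}$.
- If $d\ge5$, then $\Sigma_R\le CR^{1-d/2}/\sqrt n$. If moreover $R>h$, then $K\le CR^{-d/2}$, so the first term obeys the same bound. Finally, $R\ge h\ge n^{-1/d}$ and $R^{-d/4}\le\sqrt K$ give
$$R^{1-d/2}n^{-1/2}=(R^{1-d/4}n^{-1/4})(R^{-d/4}n^{-1/4})\le u.$$

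Since $u\le\min\{\sqrt{Kv},\sqrt h\}$, we obtain
$$\mathbb E_\nu S_F\le C\Big[\sqrt{K/n}+\min\{\sqrt{Kv}+v\Gamma,\ \sqrt h\}\Big].\tag{9}$$
This also holds when $K>n$, because $|S_F|\le\sqrt d$.

**Step 3: Exponential moments.** Put $\psi(\lambda)=\log\int e^{\lambda S_F}$ for $\lambda\ge0$, and take $\rho=e^{\lambda S_F-\psi(\lambda)}$. The function $S_F$ is symmetric, centered and 2-Lipschitz. Hence we may take $\Gamma=2\lambda$, and we have $\mathbb E_\nu S_F=\psi'(\lambda)$ and $K\le1+\lambda\psi'(\lambda)$.

Insert these in (9) and absorb the terms containing $\sqrt{\psi'}$ by Young's inequality. Since $v,h\ge1/n$, this gives
$$\psi'(\lambda)\le C(\sqrt v+v\lambda),\qquad \psi'(\lambda)\le C(\sqrt h+\lambda/n).$$
The same bounds hold for $-F$. Integration and Chernoff's inequality yield
$$\|S_F\|_p\le C\min\{\sqrt{pv},\ \sqrt h+\sqrt{p/n}\},$$
which implies (7) on the torus.

**Step 4: Gaussian data.** Now let $\mu=\gamma_d$, with density $\varphi$, and put $g(D',z)=F(D',z)-\int F(D',\cdot)\,d\gamma_d$. Then $g$ is 2-Lipschitz and $|g|\le|z|+\sqrt d$.

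Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup in $z$, and put $V=-\int_0^\infty\nabla_z\mathsf P_tg\,dt$. Then $\operatorname{div}_z(\varphi V)=\varphi g$ and $|V|\le1$. The field $V$ is $C$-Lipschitz in $(D',z)$, because
$$\nabla_z\mathsf P_tg=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\int y\,g\big(D',e^{-t}z+\sqrt{1-e^{-2t}}\,y\big)\,d\gamma_d(y)$$
and the prefactor is integrable in $t$.

Take a smooth partition of unity $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^d$, with $\chi_j$ supported in $B_j=j+(-1,1)^d$. Define
$$g_j=\varphi^{-1}\operatorname{div}_z(\varphi\chi_jV)=\chi_jg+\nabla\chi_j\cdot V.$$
Then $\sum_jg_j=g$. Each $g_j$ is symmetric in $D'$ and $C(1+|j|)$-Lipschitz. In the variable $z$ it is supported in $B_j$ and has Gaussian mean zero.

Condition on which observations lie in $B_j$ and on the values of all the others. The $N_j$ observations in $B_j$ are independent with law $\gamma_d(\cdot\mid B_j)$. This law is a $Ce^{2|j|}$-Lipschitz image of the uniform law on $\mathbb T$: in each coordinate, fold the circle onto $[0,1]$ and apply the quantile function. By the torus case, the conditional $L^p$ norm of $S_{g_j}$ is at most
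$$Ce^{3|j|}\,\frac{N_j}n\,\Theta(N_j,p,h_{N_j}),$$
and it is zero if $N_j=0$.

The quantity $\sqrt N\,\Theta(N,p,h_N)$ increases with $N$ if $d\ge3$, and it is comparable to $\sqrt p$ if $d\le2$. Together with the binomial bound $\|N_j\|_p\le C(n\gamma_d(B_j)+p)$, this gives
$$\|S_{g_j}\|_p\le Ce^{3|j|}\,\Theta(n,p,h_n)\Big(\sqrt{\gamma_d(B_j)}+\sqrt{p/n}\Big).$$

Suppose $p\le n$ and put $M=\frac18\log(n/p)$. Since $\sum_{|j|\le M}e^{3|j|}\le Ce^{4M}=C\sqrt{n/p}$, the terms with $|j|\le M$ contribute at most $C\Theta(n,p,h_n)$. The sum of the remaining terms is bounded in absolute value by
$$\frac Cn\sum_i(1+|Z_i|)\mathbf 1\{|Z_i|\ge M-\sqrt d\}.$$
These summands are independent, with sub-Gaussian norms at most $C$ and means at most $Ce^{-4M}$. So this expression has $L^p$ norm at most $C\sqrt{p/n}$.

If $p>n$, the bound $|g|\le|z|+\sqrt d$ gives $\|S_F\|_p\le C\sqrt{p/n}$ directly. This proves (7). ∎

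### 5.2 Proof of Theorem 2

Applying the normal distribution function to each coordinate and reducing modulo one gives a 1-Lipschitz map that carries $\gamma_d$ to the uniform law on $\mathbb T$. It therefore suffices to work with uniform data on $\mathbb T$.

We construct a symmetric set $A\subset\mathbb T^n$ such that resampling one observation of a dataset in $A$ often moves it far from $A$. The loss will be built from the distance to $A$.

**Step 1: There are no cheap long chains.** Write $w=n^{-1/d}$. Choose $\epsilon\in(0,1)$ small and then $a\ge1$ large, so that
$$\int_{\mathbb R^d}\exp\big(|y|-a(|y|-2\epsilon)_+^2\big)\,dy\le\tfrac12.$$
Put
$$b=\epsilon w,\qquad \eta=128t,\qquad \tau=4a\eta^2/w.$$
If $c$ is small, the range of $t$ gives $8w\log n\le\tau\le1/4$. Since $\eta/\tau=\sqrt{w/(4a\tau)}$, we also have $\eta+2b\le\tau/6$ for large $n$.

Let $\Omega$ be the event that no sequence of distinct sample points has successive distances $\ell_1,\dots,\ell_m$ with
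$$\sum_r\ell_r\ge\tau/2\qquad\text{and}\qquad\sum_r(\ell_r-2b)_+^2\le\eta^2.\tag{10}$$
There are at most $n^{m+1}$ sequences with $m$ steps, and the increments of each are independent and uniform on $\mathbb T$. Markov's inequality for $\prod_r\exp(\ell_r/w-a(\ell_r-2b)_+^2/w^2)$ gives
$$\mathbb P(\Omega^c)\le n\,e^{-\tau/(2w)+a\eta^2/w^2}\sum_{m\ge1}2^{-m}=ne^{-\tau/(4w)}\le1/n.$$

**Step 2: Blurred records.** Let $U_0$ be the band of points with first coordinate in $[0,\frac12-\tau]$, and let $U_1$ be its translate by $\frac12$ in that coordinate. Each band has volume at least $1/4$, and they are separated by two gaps of width $\tau$.

Let $\kappa$ be the probability density proportional to $(1-|y|/b)_+^2$. To *record* a point $z$, add noise with density $\kappa$. Report the result if it lies in a gap, and otherwise report only its band.

Let $\mathcal S$ consist of the gaps, with Lebesgue measure, and the two band labels, with counting measure. The record of $z$ has a density $\mathsf k(z,\cdot)$ on $\mathcal S$. For $s\in\mathcal S^n$ put
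$$\mathsf K(D,s)=\frac1{n!}\sum_{\pi}\prod_j\mathsf k(Z_{\pi(j)},s_j),\qquad \omega(D)=\int\sup_{|D'-D|\le\eta}\mathsf K(D',s)\,ds,$$
where $\pi$ runs over permutations. The kernel $\mathsf K$ is bounded, it is continuous and symmetric in $D$, and $\int\mathsf K(D,s)\,ds=1$. We claim that
$$\mathbb E\,\omega(D)\le\exp\big(C_1\tau\sqrt{n/w}\big)\tag{11}$$
for some $C_1=C_1(d)$.

Let $\beta=\sqrt n\,w^{-3/2}$. Since $d\ge2$, we have $\beta b^2=\epsilon^2\sqrt{nw}\ge1$ for large $n$. Define
$$\kappa^*(y)=\sup_{y'}\kappa(y')e^{-\beta|y-y'|^2},\qquad \mathsf k^*(z,s)=\sup_{z'}\mathsf k(z',s)e^{-\beta|z-z'|^2}.$$
The function $\sqrt\kappa$ is $L_0$-Lipschitz with $L_0^2=Cb^{-d-2}$. With $r=|y-y'|$, Cauchy–Schwarz gives
$$\kappa(y')\le\big(\sqrt{\kappa(y)}+L_0r\big)^2\le\big(\kappa(y)+L_0^2/\beta\big)(1+\beta r^2).$$
If $\kappa(y')>0$, then $r\ge(|y|-b)_+$. Using $(1+x)e^{-x}\le\min\{1,2e^{-x/2}\}$, we obtain
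$$0\le\kappa^*(y)-\kappa(y)\le\frac{2L_0^2}\beta e^{-\beta(|y|-b)_+^2/2}.$$

For each $z$ we have $\int(\mathsf k^*-\mathsf k)(z,s)\,ds\le\int(\kappa^*-\kappa)(y)\,dy$. If the ball of radius $b$ about $z$ lies in a band, then $\mathsf k^*=\mathsf k=1$ at that band's label. In that case we may omit from the last integral all $y$ with $z+y$ in that band. So a given $y$ contributes only when $z$ is within $b+|y|$ of the gaps, and these $z$ have measure at most $6(\tau+|y|)$. Therefore
$$\iint\mathsf k^*\,ds\,dz\le1+6\int(\tau+|y|)(\kappa^*-\kappa)(y)\,dy\le1+\frac{C\tau}{\beta w^2}.$$
Since $\omega(D)\le e^{\beta\eta^2}\prod_j\int\mathsf k^*(Z_j,s)\,ds$, independence gives
$$\log\mathbb E\omega(D)\le\beta\eta^2+\frac{Cn\tau}{\beta w^2}.$$
Both terms are at most $C\tau\sqrt{n/w}$, which proves (11).

**Step 3: A change of band cannot be hidden.** Let $Z'$ be an independent uniform point, and put $\tilde D=(Z',Z_2,\dots,Z_n)$. Let
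$$\Omega'=\Omega\cap\{Z'\in U_0,\ Z_1\in U_1\}.$$
We claim that on $\Omega'$, for every $s$ and $D'$,
$$\mathsf K(D,s)>0\ \text{ and }\ \mathsf K(D',s)>0\quad\Longrightarrow\quad|D'-\tilde D|>\eta.\tag{12}$$

Suppose that both kernels are positive and $|D'-\tilde D|\le\eta$, where $D'=(z_1',\dots,z_n')$. There is a permutation $\pi$ such that $z'_j$ and $Z_{\pi(j)}$ can produce the same record for every $j$. These two points are then within $2b$ of each other, or both within $b$ of the same band.

Follow the cycle $j_0=1$, $j_{r+1}=\pi(j_r)$, until it returns to $j_m=1$. Put $y_0=Z'$ and $y_r=Z_{j_r}$ for $1\le r\le m$. For $r<m$, the point $y_r$ is entry $j_r$ of $\tilde D$. So the numbers $\delta_r=|z'_{j_r}-y_r|$ satisfy $\sum_{r<m}\delta_r^2\le\eta^2$.

Let $\eta_0=\eta+2b$. Each step from $y_r$ to $y_{r+1}$ is of one of two kinds:

- $|y_{r+1}-y_r|\le\delta_r+2b$;
- $y_r$ is within $\eta+b$ of a band, and $y_{r+1}$ is within $b$ of the same band.

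The 1-Lipschitz function $\phi=\min\{\operatorname{dist}(\cdot,U_0),\tau\}$ equals $0$ on $U_0$ and $\tau$ on $U_1$. Thus $\phi(y_0)=0$, $\phi(y_m)=\tau$, and $\phi$ changes by at most $\eta_0$ in each step.

Let $r_2$ be the first index with $\phi(y_{r_2})\ge\tau-\eta_0$. Let $r_1-1$ be the last earlier index at which $\phi\le\eta_0$. Then $r_1\ge1$ and $\phi(y_{r_1})\le2\eta_0$. For $r_1\le r<r_2$, the point $y_r$ is farther than $\eta_0$ from both bands, so its step is of the first kind. These steps have total length at least $\tau-3\eta_0\ge\tau/2$. Hence the distinct sample points $y_{r_1},\dots,y_{r_2}$ satisfy (10). This contradicts $\Omega$ and proves (12).

**Step 4: A random set.** Put $\lambda=\frac1{64}\exp(-C_1\tau\sqrt{n/w})$. Independently of $(D,Z')$, take a Poisson process on $\mathcal S^n\times(0,\infty)$ with intensity $\lambda\,ds\,du$. Let $A$ be the union, over its points $(s,u)$, of the sets
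$$A_{s,u}=\{D':\mathsf K(D',s)\ge u\}.$$
Almost surely only finitely many of these are nonempty, so $A$ is closed and symmetric.

Fix $(D,Z')$. The number of Poisson points with $D\in A_{s,u}$ is Poisson with mean $\lambda$. Thus $D\in A$ with probability $\alpha=1-e^{-\lambda}$. On $\Omega'$, (12) shows that every set $A_{s,u}$ containing $D$ is at distance at least $\eta$ from $\tilde D$.

The remaining Poisson points are independent of those whose sets contain $D$. The expected number of them with $\operatorname{dist}(\tilde D,A_{s,u})<\eta$ is at most $\lambda\omega(\tilde D)$. Since $\tilde D$ has the same law as $D$, (11) gives, for large $n$,
$$\mathbb P\big(D\in A,\ \operatorname{dist}(\tilde D,A)\ge\eta\big)\ge\alpha\big(\mathbb P(\Omega')-\lambda\mathbb E\omega(\tilde D)\big)\ge\alpha\Big(\frac1{16}-\frac1n-\frac1{64}\Big)\ge\frac\alpha{32}.$$

Let $G=\min\{\eta,\operatorname{dist}(\cdot,A)\}$, with $G=\eta$ if $A$ is empty. Put $\bar G=\frac1n\sum_i\mathbb E_iG$, where $A$ is held fixed in $\mathbb E_i$. By symmetry,
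$$\mathbb E[\mathbf 1_A(D)\bar G(D)]=\mathbb E[\mathbf 1_A(D)G(\tilde D)]\ge\eta\alpha/32.$$
Since $\bar G\le\eta$ and $\mathbb P(D\in A)=\alpha$, it follows that
$$\mathbb P\big(D\in A,\ \bar G(D)\ge\eta/64\big)\ge\alpha/64.\tag{13}$$
Fix a realization of $A$ for which (13) holds with the probability taken over $D$ alone.

**Step 5: The estimator.** For a training set $D'$ of length $n-1$, define
$$T_{D'}(z)=1+\frac12\Big(G(D',z)-\int G(D',y)\,dy\Big).$$
Let $T\equiv1$ for training sets of length $n$, and let the loss be the absolute value of the prediction. This pair is symmetric and 1-Lipschitz, its fitted losses lie in $[0,2]$, and both risks equal $1$. Moreover,
$$L_{LOO}-\hat L_{LOO}=(\bar G-G)/2.$$
On the event in (13), $G=0$, so this error is at least $\eta/128=t$. Finally, $\alpha\ge\lambda/2$ and
$$1\le\tau\sqrt{n/w}\le C\,n^{(d+3)/(2d)}t^2.$$
The theorem follows. ∎

### 5.3 Proof of Theorem 1

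By mollification we may assume that the fitted losses are smooth. Put $\psi(\lambda)=\log\mathbb Ee^{\lambda H}$ for $\lambda\ge0$, and let $\nu$ have density $e^{\lambda H-\psi(\lambda)}$ with respect to $\mu^{\otimes n}$. Let $\nu_i$ be the conditional law of $Z_i$ given $D_{(-i)}$ under $\nu$. The logarithmic Sobolev inequality gives
$$\mathrm{KL}(\nu_i\,|\,\mu)\le\tfrac12\sigma^2\lambda^2\,\mathbb E_{\nu_i}|\nabla_iH|^2.$$
The function $g_i$ in (2) is $2\Lambda$-Lipschitz. The Herbst bound and (1) therefore yield
$$\mathbb E_{\nu_i}[g_i-\mathbb E_ig_i]\le2\Lambda\sqrt{2\sigma^2\mathrm{KL}(\nu_i\,|\,\mu)}\le2\Lambda\sigma^2\lambda\big(\mathbb E_{\nu_i}|\nabla_iH|^2\big)^{1/2}.$$
Average over $i$ and under $\nu$. Cauchy–Schwarz and $|\nabla H|\le4\Lambda$ give $\psi'(\lambda)\le8\sigma^2\Lambda^2\lambda/\sqrt n$. Hence $\psi(\lambda)\le4\sigma^2\Lambda^2\lambda^2/\sqrt n$. Chernoff's inequality, applied to $H$ and $-H$, completes the proof. ∎

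### 5.4 Proof of Corollary 1

The upper bounds follow from Theorem 3, since $h_n^{3/4}n^{-1/4}\le Cn^{-1/2}$ for $d\le2$.

If the fitted loss is the first coordinate of the test point, then $H\sim N(0,1/n)$. Thus $M_{n,d}(p)\ge c\sqrt{p/n}$. This proves the lower bounds for $d\le3$, and for bounded $n$ in every dimension.

Now let $d\ge4$, let $n$ be large, and let $p\ge n^{(d-1)/(2d)}\log n$. Then
$$t=\min\{\sqrt p\,n^{-(d+3)/(4d)},\ c\,n^{-1/(2d)}\}$$
lies in the range of Theorem 2. The corresponding pair satisfies $\|H\|_p\ge t\,\mathbb P(H\ge t)^{1/p}\ge e^{-C}t$. This proves the lower bound on $M_{n,d}(p)$. Taking $p=n^{(d+1)/(2d)}$ gives the lower bound on $s_{n,d}$. ∎

## 6 Conclusions

For symmetric estimators with jointly Lipschitz loss and Gaussian data, we have determined the power of $n$ in the optimal sub-Gaussian constant of the bias-corrected LOO error in every dimension. It is $1/2$ up to dimension three and $(d+3)/(4d)$ beyond. Example 1 shows that some correction of this kind is necessary when the target is the risk of the full fit.

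Some questions remain open. For $d\ge3$, our bounds differ by a factor $(\log n)^{3/(4d)}$. For $d\ge4$, we have not determined $M_{n,d}(p)$ throughout the range $p<n^{(d-1)/(2d)}\log n$. Theorem 3 covers Lipschitz images of $\gamma_d$, and for general log-Sobolev laws we have only Theorem 1. We have also used a single Lipschitz constant for the training data and the test point, and we have not treated the growth term $\delta_2$.

The estimators in Theorem 2 come from a random construction and are not meant for practical use. They show that, from dimension four on, a sub-Gaussian bound at scale $n^{-1/2}$ needs more than symmetry, bounded loss, constant risk and a bounded Lipschitz constant.
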